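\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\alldiff}{\texttt{alldifferent}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ms}{\mathrm{min}^*}
\newcommand{\st}{\mathrm{st}}

\begin{document}

\title{Maintaining the improved minimum of a linear expression under the \alldiff{}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bankovi\'c's filtering algorithm for linear constraints relies on the \emph{improved minimum}: the least value of $a_1x_1+\dots+a_nx_n$, with $a_i>0$, over pairwise distinct integers that respect the current lower bounds. It is recomputed in $O(n\log n)$ time at every call. In this paper, we ask how fast it can be maintained while the bounds change. For fixed coefficients and polynomially bounded numbers, we give a deterministic online data structure with $\tO(n^{5/3})$ preprocessing time and $\tO(n^{2/3})$ amortized time per change. The same amortized time suffices to obtain the filtered bound of any one variable. The structure uses fast convolution, but no fast matrix multiplication. We also prove that the exponent $2/3$ is optimal among such algorithms, under the hypothesis that they cannot detect $4$-cliques polynomially faster than exhaustive search. This holds even if the only changes are prunings and chronological backtracking.
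\end{abstract}

\section{Introduction}

A constraint solver calls each filtering algorithm many times, and two successive calls often differ in a single bound. For this reason, filtering algorithms are usually made \emph{incremental}. For a linear constraint $e\le c$, where $e\equiv a_1x_1+\dots+a_nx_n$ and $a_i>0$, this is easy. When the minimum of $x_i$ grows by $d$, the minimum of $e$ grows by $a_id$. The consistency check and the upper bound of any given variable then cost constant time.

Bankovi\'c (\cite{bankovic}) showed that the search can shrink considerably if the linear constraint takes the \alldiff{} constraints into account. His algorithm replaces the minimum of $e$ by the \emph{improved minimum} $\ms(e)$, the least value of $e$ when the variables are pairwise distinct and not below their minimums. It finds an optimal assignment with a heap in $O(n\log n)$ time, and starts afresh at each call. The following example shows why an incremental version is not immediate.

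\begin{exa}
Let $e\equiv nx_1+(n-1)x_2+\dots+x_n$, with all minimums equal to $1$. The only optimal assignment is $x_i=i$. If the minimum of $x_1$ is raised to $n$, the only optimal assignment becomes $x_1=n$ and $x_i=i-1$ for $i>1$. One pruning has changed the values of all the variables, and backtracking changes them all again.
\end{exa}

Any algorithm that stores the assignment explicitly therefore needs linear time per change. In this paper, we ask what it costs to maintain the \emph{number} $\ms(e)$. We assume that the coefficients are fixed and that all numbers are polynomially bounded, and we prove two results.

\begin{itemize}
\item After $\tO(n^{5/3})$ preprocessing, $\ms(e)$ can be maintained under arbitrary changes of the minimums in $\tO(n^{2/3})$ amortized time per change. In the same time we can obtain the bound that Bankovi\'c's algorithm calculates for any requested variable. This extends to his general case, with coefficients of both signs and several \alldiff{} constraints (Theorem~\ref{thm:upper}).
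\item Under the combinatorial $4$-clique hypothesis, no algorithm that avoids fast matrix multiplication achieves $O(n^{2/3-\varepsilon})$ amortized time after polynomial preprocessing. This holds even for testing $\ms(e)\le c$ during a backtracking search (Theorem~\ref{thm:lower}).
\end{itemize}

The improved minimum is also the optimal total weighted completion time of unit jobs with release dates on one machine, so both results apply to the dynamic version of that scheduling problem. We know of no earlier sublinear update time for either formulation. Our structure reports one requested bound at a time, and it does not search for the variables whose domains can be pruned. The results are asymptotic, and we report no experiments.

\section{Background}
\label{sec:background}

We number the variables so that $a_1\ge\dots\ge a_n>0$, and put $a_{n+1}=0$ and $w_\ell=a_\ell-a_{\ell+1}$. The coefficients are integers. The minimum $m_i$ of $x_i$ is an integer in $[0,U)$, where $U$ is a power of two. We assume $a_1,U\le n^{O(1)}$ and use the word RAM with $O(\log n)$-bit words. The notation $\tO$ hides factors polylogarithmic in $n$. All intervals are intervals of integers.

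A \emph{state} specifies which variables are \emph{present}, together with their minimums. Its improved minimum is the least value of $\sum a_id_i$, summed over the present variables, where the integers $d_i\ge m_i$ are pairwise distinct. We write $\ms(e)$ when all variables are present, and $\ms(e_{x_i})$ when only $x_i$ is absent. The algorithm of \cite{bankovic} reports an inconsistency if $\ms(e)>c$, and otherwise derives the bounds
\begin{equation}
\label{eq:bound}
x_i\le\left\lfloor\frac{c-\ms(e_{x_i})}{a_i}\right\rfloor .
\end{equation}
An \emph{update} inserts or deletes one variable. Changing a minimum takes two updates, and so does evaluating (\ref{eq:bound}) for one variable.

To \emph{place} a variable is to give it the smallest free value that is not below its minimum. As is well known for linear probing (\cite{knuth}), the set of occupied values does not depend on the order of the placements. Indeed, consider two consecutive placements. If the first free values of the two variables differ, they take these values in either order. Otherwise they take that common value and the next free one.

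For a \emph{level} $\ell\in[0,n]$, let $B(\ell)$ be the set occupied after placing the present variables among $x_1,\dots,x_\ell$.

\begin{lem}
\label{lem:levels}
The improved minimum of a state is $\sum_{\ell=1}^n w_\ell\sum_{t\in B(\ell)}t$.
\end{lem}

\begin{proof}
For any admissible assignment we have $\sum_i a_id_i=\sum_\ell w_\ell\sum_{i\le\ell}d_i$. If the variables with $i\le\ell$ are placed in increasing order of $d_i$, then by induction each gets a value at most $d_i$. Hence $\sum_{i\le\ell}d_i\ge\sum_{t\in B(\ell)}t$. Placing the variables in the order of their indices gives equality for all $\ell$ at once.
\end{proof}

Consider an update of a variable $x_r$ with minimum $m$. The superscripts $-$ and $+$ refer to the states without and with $x_r$, whichever comes first in time. The \emph{trace} of the update is the nondecreasing function
$$
\varphi(\ell)=\min\{t\ge m : t\notin B^-(\ell)\},\qquad \ell\ge r .
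$$
Placing $x_r$ last shows that $B^+(\ell)=B^-(\ell)\cup\{\varphi(\ell)\}$. Thus the improved minimums of the two states differ by
\begin{equation}
\label{eq:trace}
\sum_{\ell\ge r}w_\ell\,\varphi(\ell).
\end{equation}

We use one algorithmic tool: two sequences of $O(\log n)$-bit integers with total length $k\le n^{O(1)}$ can be convolved deterministically in $\tO(k)$ time (\cite{ss}).

The lower bound uses the \emph{combinatorial $4$-clique hypothesis} (see \cite[Hypothesis~1.1]{jinxu}). It says that for no $\delta>0$ does a combinatorial algorithm detect a $4$-clique in an $M$-vertex graph in $O(M^{4-\delta})$ time. The word \emph{combinatorial} has no formal definition. We use it to mean that fast matrix multiplication is excluded, while fast convolution is allowed.

\section{Maintaining the improved minimum}

Our task is to evaluate (\ref{eq:trace}) without visiting every level. We first show that a trace consists of a few pieces of functions called \emph{contours}. Next we describe the algorithm, which tabulates sums along the contours that may be needed soon. Finally, we prove its correctness and complexity.

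\subsection{Contours}

We arrange the dyadic subintervals of $[0,U)$ in a binary tree, whose nodes are created when first needed. For a node $v$, we define $B_v(\ell)$ and $\varphi_v(\ell)$ as above, using only the variables whose minimums lie in $v$. These variables may take values to the right of $v$. The \emph{overflow} of $v$ is $o_v(\ell)=|B_v(\ell)\setminus v|$. Let $R_v(\ell,k)$, for $k\in\mathbb Z$, be the increasing enumeration of $\mathbb Z\setminus B_v(\ell)$ with $R_v(\ell,0)=\min v-1$.

Fix a node $v$ with left half $I$ and right half $J$, and write $Q=o_I$. The \emph{contours} of $v$ are the functions
$$
C_q(\ell)=R_J(\ell,\,Q(\ell)+q),\qquad q\in\mathbb Z .
$$
If we place the variables of $J$ first, then the $Q(\ell)$ variables that overflow from $I$ take the first $Q(\ell)$ free values from $\min J$ on. Therefore
\begin{equation}
\label{eq:free}
\mathbb Z\setminus B_v(\ell)=\{t<\min J : t\notin B_I(\ell)\}\ \cup\ \{C_1(\ell),C_2(\ell),\dots\}.
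\end{equation}

Between the levels $\ell-1$ and $\ell$, at most one of two events happens. If $Q$ grows by one, we put $p(\ell)=-\infty$. If $B_J$ gains a value $C_p(\ell-1)$, we put $p(\ell)=p$. If neither happens, we put $p(\ell)=+\infty$. In all cases,
\begin{equation}
\label{eq:step}
C_q(\ell)=\begin{cases}C_q(\ell-1), & q<p(\ell),\\ C_{q+1}(\ell-1), & q\ge p(\ell).\end{cases}
\end{equation}
In the second case we say that $C_q$ makes a \emph{step} at level $\ell$. For $t\in J$, let
\begin{equation}
\label{eq:gamma}
\gamma_t(\ell)=\max\{q : C_q(\ell)<t\}=\bigl|[\min J,t)\setminus B_J(\ell)\bigr|-Q(\ell).
\end{equation}
By (\ref{eq:step}), $\gamma_t$ decreases by $0$ or $1$ at each level.

Now consider an update of $x_r$ whose minimum $m$ lies in the half $u\in\{I,J\}$. We define a level $\lambda$ as follows, taking $\lambda=n+1$ if no level qualifies.

\begin{itemize}
\item If $u=I$, let $\lambda\ge r$ be the first level with $\varphi_I(\lambda)\notin I$. The set $B_J$ does not change, and $Q^+(\ell)-Q^-(\ell)$ is $0$ for $\ell<\lambda$ and $1$ for $\ell\ge\lambda$.
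\item If $u=J$, then $Q$ and $\gamma_m$ do not change. Let $\lambda\ge r$ be the first level with $\gamma_m(\lambda)<0$. For $\ell\ge r$ we have $\varphi_J(\ell)=C^-_{\gamma_m(\ell)+1}(\ell)$, and so
\begin{equation}
\label{eq:exchange}
C^+_q(\ell)=\begin{cases}C^-_q(\ell), & q\le\gamma_m(\ell),\\ C^-_{q+1}(\ell), & q>\gamma_m(\ell).\end{cases}
\end{equation}
\end{itemize}
In both cases, (\ref{eq:free}) gives
\begin{equation}
\label{eq:rec}
\varphi_v(\ell)=\begin{cases}\varphi_u(\ell), & r\le\ell<\lambda,\\ C^-_1(\ell)=C^+_0(\ell), & \ell\ge\lambda.\end{cases}
\end{equation}

\subsection{The algorithm}

Let $h$ be the power of two with $n^{1/3}\le h<2n^{1/3}$. We cut the levels $1,\dots,n$ into at most $h^2$ \emph{strips} of at most $h$ consecutive levels. The restriction of a contour $C_q$ to a strip $S=[\ell',\ell'']$ is a \emph{segment} with \emph{index} $q$. Segments are ordered by their indices. The \emph{sum} of the segment is
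$$
T(S,q)=\sum_{\ell\in S}w_\ell\,C_q(\ell),
$$
and $\st(q)$ denotes the number of its steps at the levels in $(\ell',\ell'']$. A nondecreasing function $f$ \emph{crosses} $t$ in $S$ if $f(\ell')<t\le f(\ell'')$. For $t\in J$, the number of segments that cross $t$ is $s_t=\gamma_t(\ell')-\gamma_t(\ell'')$, which is less than $h$.

\begin{exa}
Let $I=[0,4)$ and $J=[4,8)$, and let $x_1,\dots,x_4$ have the minimums $3,5,3,4$. On the levels $1,\dots,4$ we have $Q=(0,0,1,1)$ and
$$
C_{-1}=(2,2,3,3),\quad C_0=(3,3,4,6),\quad C_1=(4,4,6,7),\quad C_2=(5,6,7,8).
$$
If these levels form a strip, the four segments have $1,2,2,3$ steps. The segments $C_0$ and $C_1$ cross the value $5$.
\end{exa}

An update \emph{breaks} the strip containing $\lambda$ if $u=I$, and the strip containing $r$ if $u=J$. In every other strip $S$ it has one of two effects.

\begin{description}
\item[Shift.] If $u=I$, or if $S$ lies before $r$, the segments stay the same as functions. Their indices all change by the same amount, which is $-1$, $0$ or $1$.
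\item[Exchange.] If $u=J$ and $S$ lies after $r$, put $\alpha=\gamma_m(\ell'')$ and $s=s_m$. By (\ref{eq:exchange}), the two states differ as follows:
$$
C^-_{\alpha+1},\dots,C^-_{\alpha+s+1}\quad\text{are exchanged with}\quad C^+_{\alpha+1},\dots,C^+_{\alpha+s}.
$$
We say that the update destroys one of these lists and \emph{creates} the other, and we call $s$ the \emph{width} of the exchange. All other segments survive in the same order, and their indices change by at most one. If $s=0$, the only segment created or destroyed is the restriction of $\varphi_J$ to $S$.
\end{description}

Each internal node counts the updates whose minimums lie in it. Once its count has reached $h^2$, the node keeps a table $T_\tau(S)$ for every strip $S$ and every \emph{scale} $\tau\in\{1,2,4,\dots,h^2\}$. A table holds some of the pairs $(q,T(S,q))$. It is a balanced search tree with relative keys, so we can insert a pair, delete a range of keys, or shift all keys above a given one in $O(\log n)$ time. There are two operations on the tables.

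To \emph{patch} the tables after an update, we mark those of the broken strip as invalid. In all valid tables, we delete the entries of the destroyed segments and adjust the indices of the surviving ones. If an exchange of width $0$ creates a segment, we insert its sum, which we know from the trace in $J$. The segments created by exchanges of positive width get no entries.

To \emph{refresh} the scale $\tau$ is to replace every table $T_\tau(S)$ by a valid table holding exactly the indices in $[-\tau,\tau]$. If $\tau=h^2$, or if $T_{2\tau}(S)$ is invalid, we calculate all these sums. Otherwise, we copy those that $T_{2\tau}(S)$ contains and calculate only the missing ones. The calculation is described in Lemma~\ref{lem:batch}.

An update is processed by Algorithm~\ref{algo:update}. For every node $v$ containing $m$ and every strip $S$, it calculates
$$
\Phi_v(S)=\sum_{\ell\in S,\ \ell\ge r}w_\ell\,\varphi_v(\ell).
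$$

\begin{algorithm}[!h]
\begin{algorithmic}
\STATE calculate $\Phi_v$ for the leaf $v=\{m\}$
\FORALL{internal nodes $v$ containing $m$, from the bottom up}
\STATE let $u$ be the half of $v$ containing $m$
\STATE $count[v]=count[v]+1$
\IF{$count[v]\le h^2$}
\STATE calculate $\Phi_v$ directly
\ELSE
\STATE find $\lambda$
\STATE calculate $\Phi_v(S)$ directly for the strips containing $r$ or $\lambda$
\STATE for the other strips before $\lambda$, put $\Phi_v(S)=\Phi_u(S)$
\STATE for the strips after $\lambda$, read $\Phi_v(S)$ from $T_1(S)$, at index $1$ for an insertion and at index $0$ for a deletion
\STATE patch the tables of $v$
\ENDIF
\IF{$count[v]\ge h^2$}
\STATE refresh all scales that divide $count[v]$, in decreasing order
\ENDIF
\ENDFOR
\STATE add $\sum_S\Phi_{[0,U)}(S)$ to the improved minimum for an insertion, or subtract it for a deletion
\end{algorithmic}
\caption{$\mathtt{update}(r,m)$}
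\label{algo:update}
\end{algorithm}

\subsection{Algorithm correctness and complexity}

We first show that individual values of contours and traces are cheap to obtain.

\begin{lem}
\label{lem:point}
With $\tO(1)$ work per update, any single value of $o_v$, $R_v$, $C_q$ or $\gamma_t$ can be found in $\tO(1)$ time. During an update this holds in both states, and also for $\varphi_v(\ell)$ and $\lambda$.
\end{lem}

\begin{proof}
Each node $v$ stores two sets in search trees with rank queries: the indices of its present variables, and the levels at which $o_v$ grows. They give $|B_v(\ell)|$ and $o_v(\ell)$.

For a leaf $v=\{t\}$, the value $R_v(\ell,k)$ is $t-1+k$ if $k\le0$, and $t-1+k+|B_v(\ell)|$ otherwise. For an internal node, let $f=|I|-|B_I(\ell)|+o_I(\ell)$ be the number of free values in $I$. By (\ref{eq:free}), $R_v(\ell,k)$ is $R_I(\ell,k)$ if $k\le f$, and $R_J(\ell,o_I(\ell)+k-f)$ otherwise. This recursion follows one path of the tree. The values of $C_q$ follow, and those of $\gamma_t$, $\varphi_v$ and $\lambda$ are found by binary search.

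An update changes the second set of $v$ by at most one element, namely the first level at which $\varphi_v$ leaves $v$. To find this level we need $R^-_v$, and the recursion for $R^-_v$ does not use the second set of $v$ itself. So for an insertion we find all these levels before changing anything, and for a deletion we work from the bottom up. Keeping two copies of the structure, one of them an update behind the other, gives access to both states.
\end{proof}

If $e$ has only $k$ distinct coefficients, then only $k$ of the weights $w_\ell$ are nonzero. In that case Lemma~\ref{lem:point} alone evaluates (\ref{eq:trace}) in $\tO(k)$ time.

The next lemma calculates many sums together. A \emph{run} of a set $Z$ of indices is a maximal interval contained in $Z$. For a given strip, let $\st(Z)$ be the sum of $\st(q)$ over the last indices $q$ of the runs. Notice that $\st(q)<h$, and that $\st(q)$ is nondecreasing in $q$ by (\ref{eq:step}).

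\begin{lem}
\label{lem:batch}
Let $S$ be a strip and let $\emptyset\ne Z\subseteq[-h^2,h^2]$. The sums $T(S,q)$ for all $q\in Z$ can be calculated in $\tO\bigl(h\sqrt{|Z|}+\st(Z)\bigr)$ time.
\end{lem}

\begin{proof}
Let $b=\lceil\sqrt{|Z|}\rceil\le2h$, and cut $S$ into $O(h/b)$ bands of at most $b$ levels. Fix a band $[\ell_0,\ell_1]$, and define $y$ like $\st(Z)$, counting only the steps in $(\ell_0,\ell_1]$. It suffices to calculate the contributions of this band in $\tO(b^2+y)$ time.

Put $c_k=C_k(\ell_0)$. Call $k$ \emph{lost} if $c_k\in B_J(\ell_1)$. There are fewer than $b$ lost indices, and we find them by binary searches using Lemma~\ref{lem:point}. They divide $\mathbb Z$ into fewer than $2b$ \emph{cells}: the lost singletons and the maximal intervals of other indices. If $c_k$ is still free at a level $\ell$ of the band, then $c_k=C_{k-\delta(k,\ell)}(\ell)$, where
$$
\delta(k,\ell)=Q(\ell)-Q(\ell_0)+\bigl|\{k'<k : c_{k'}\in B_J(\ell)\}\bigr|\ \in[0,b).
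$$
Both $\delta(k,\ell)$ and whether $c_k$ is free depend only on $\ell$ and on the cell $E$ of $k$. Let $\omega_E(d)$ be the sum of $w_\ell$ over the levels of the band at which the values of $E$ are free and $\delta=d$. All the sequences $\omega_E$ can be built in $\tO(b^2)$ time. The band contributes to $T(S,q)$ the amount
\begin{equation}
\label{eq:conv}
\sum_E\ \sum_{k\in E}c_k\,\omega_E(k-q).
\end{equation}

If $q$ lies in a run $[q',q'']$, only the indices $k\in[q',k'']$ matter in (\ref{eq:conv}), where $c_{k''}=C_{q''}(\ell_1)$. A step moves a contour to the next free value. Hence each $k\in(q'',k'']$ is either lost or reached by a step of $C_{q''}$. The union $P$ of the intervals $[q',k'']$ over all runs therefore has at most $|Z|+b+y$ elements.

Cut $P$ into \emph{pieces}, which are its maximal intervals lying within one cell. The terms of (\ref{eq:conv}) that come from one piece are given by one convolution. If the piece starts at $k$, the sequence $\omega_E$ is supported on $[0,\delta(k,\ell_1)]$, so the convolution takes $\tO(\text{length of the piece}+\delta(k,\ell_1))$ time.

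Fewer than $2b$ pieces start at the beginning of a cell, and for these $\delta<b$. Every other piece starts at the first index $q'$ of a run. Each event counted by $\delta(q',\ell_1)$ either increases $Q$ or occupies a value below $C_{q'}$, so it causes a step of $C_{q'}$, and hence of $C_{q''}$. The values $\delta(q',\ell_1)$ thus sum to at most $y$. The total time is $\tO(|P|+b^2+y)=\tO(b^2+y)$.
\end{proof}

Lemma~\ref{lem:batch} would not help if the missing entries of a table were scattered among many short runs of segments with many steps. The following lemma, which is the main part of the analysis, shows that updates cannot produce much of this.

Consider $\tau\le h^2$ consecutive updates in a node $v$, and a strip $S$ that none of them breaks. Call a segment \emph{dirty} if one of these updates created it by an exchange of positive width, and \emph{clean} otherwise. Let $Z_S$ be the set of indices in $[-\tau,\tau]$ whose segments are dirty after the last update.

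\begin{lem}
\label{lem:runs}
Summing over the unbroken strips, we have
$$
\sum_S|Z_S|=O(\tau(\tau+h))\qquad\text{and}\qquad\sum_S\st(Z_S)=O(\tau h^2).
$$
\end{lem}

\begin{proof}
We use two properties of a strip $S=[\ell',\ell'']$.

\begin{description}
\item[Property 1.] A segment that ends below $t\in J$ has at most $s_t$ steps. Indeed, suppose that $C_q(\ell'')<t$ and that $C_q$ makes a step at level $\ell$. Put $g=\gamma_t(\ell-1)$. Then $g\ge q\ge p(\ell)$, so $C_g(\ell)=C_{g+1}(\ell-1)\ge t$. Thus $\gamma_t$ decreases at level $\ell$.
\item[Property 2.] In an exchange of width $s$, every segment that precedes the exchanged ones has at most $s$ steps. This follows from Property~1, since such a segment ends below the minimum $m$ of the update. In particular, a clean segment is never created to the right of a segment that has a step.
\end{description}

Number the updates $1,\dots,\tau$. Call a pair $(i,S)$ \emph{relevant} if update $i$ created a dirty segment whose final index is in $Z_S$. When it was created, this segment had an index in $[-2\tau,2\tau]$. Since widths are less than $h$, the interval $(\alpha,\alpha+s]$ of that exchange lies in $[-2\tau-h,2\tau+h]$. For a fixed update, these intervals are disjoint for different strips, because $\gamma_m$ is nonincreasing. Consequently,
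\begin{equation}
\label{eq:widths}
\text{the widths of all relevant pairs sum to } O(\tau(\tau+h)).
\end{equation}
An exchange of width $s\ge1$ creates at most $2s$ segments, which proves the first estimate.

We turn to the second estimate. The last run of a nonempty $Z_S$ contributes less than $h$. The number of nonempty sets $Z_S$ is $O(\tau h)$: for $\tau\le h$ this follows from the first estimate, and for $\tau>h$ there are only $h^2$ strips. So the last runs contribute $O(\tau h^2)$.

Every other run is followed by some clean segments and then by another run. Let $K$ be the last of these clean segments, and let $L$ be the dirty segment after it. We call $(K,L)$ a \emph{junction}. The run contributes at most $\st(K)$, so it remains to sum $\st(K)$ over the junctions with $\st(K)\ge1$. For such a junction, let $i$ be the update that created $L$, let $m$ be the minimum of that update, and let $s\ge1$ be its width in $S$. The pair $(i,S)$ is relevant.

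First, \emph{the pair $(i,S)$ determines the junction}. Suppose that $(K',L')$ is a junction to the right of $(K,L)$, and that update $i$ also created $L'$. Then $L$ was not the last segment created by update $i$, so it crosses $m$ and has a step. The segments created by update $i$ were consecutive and dirty, so $K'$ was created later, to the right of $L$. This contradicts Property~2.

We now distinguish four cases. In the last three, $K$ was created by an update $j>i$, in an exchange of width $0$.

\begin{enumerate}
\item \emph{$K$ existed before update $i$.} Then $\st(K)\le s$ by Property~2.

\item \emph{$j-i>h$.} Let $(K',L')$ be another junction of this kind in $S$, lying to the right of $(K,L)$, with update numbers $i'<j'$. The segment $L$ has a step, since $\st(L)\ge\st(K)\ge1$. By Property~2, it did not yet exist when $K'$ was created. Hence $j'<i$, and the intervals $[i,j]$ of the junctions of this kind in $S$ are disjoint. There are at most $\tau/h$ of them, so they contribute at most $\tau$ per strip and $\tau h^2$ in total.

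\item \emph{$j-i\le h$, and some update $k\in(i,j]$ makes an exchange in $S$ and has a trace $\varphi_J$ that crosses $m$ in $S$.} A nondecreasing function crosses $m$ in at most one strip. So the pair $(i,k)$ determines $S$, and hence the junction. There are at most $\tau h$ such pairs, and they contribute at most $\tau h^2$.

\item \emph{$j-i\le h$, and there is no such update $k$.} Immediately after update $i$ we have $s_m=s$. A shift preserves $s_m$. By (\ref{eq:gamma}), an exchange alters $\gamma_m(\ell)$ exactly at the levels where its trace $\varphi_J$ is below $m$, and by the same amount at all of them. If that trace does not cross $m$ in $S$, the change is equal at $\ell'$ and at $\ell''$, so $s_m$ is again preserved.

Thus, immediately after update $j$, there are still $s\ge1$ segments that cross $m$. They have steps, so by Property~2 none of them precedes $K$. The segment $K$ is the restriction of the trace $\varphi_J$ of update $j$, so it does not cross $m$. It therefore precedes the crossing segments and starts below $m$. Since it does not cross $m$, it also ends below $m$. Property~1 gives $\st(K)\le s$.
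\end{enumerate}
By (\ref{eq:widths}), the first and the fourth case together contribute $O(\tau(\tau+h))$, which is $O(\tau h^2)$.
\end{proof}

We can now prove the main result. In the \emph{general case} of \cite{bankovic}, the expression is partitioned once, before the search, as $e^1+\dots+e^k$. Each part has coefficients of one sign and variables that must be pairwise distinct. Then $\ms(e)$ is defined as the sum of the improved minimums of the parts, where a part with negative coefficients uses the maximums of its variables.

\begin{thm}
\label{thm:upper}
Let $e$ have $n$ variables and fixed integer coefficients, and let all coefficients and variable bounds be polynomially bounded in absolute value. After $\tO(n^{5/3})$ preprocessing, the following operations can be performed deterministically and online, in $\tO(n^{2/3})$ amortized time each:
\begin{itemize}
\item change a bound of a variable arbitrarily, and report $\ms(e)$;
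\item report $\ms(e_{x_i})$ for a given $i$, and hence the bound that the algorithm of \cite{bankovic} calculates for $x_i$.
\end{itemize}
This holds both for positive coefficients under one \alldiff{} and in the general case with a given partition.
\end{thm}

\begin{proof}
We show that Algorithm~\ref{algo:update}, started in the empty state, is correct and takes $\tO(h^2)$ amortized time per update in each of the $O(\log n)$ nodes it visits.

\emph{Correctness.} By the description of shifts and exchanges, patching keeps every entry of a valid table correct. The scale $1$ is refreshed after every update of a node that has tables. So $T_1(S)$ contains the indices $0$ and $1$ for the state that precedes the next update. By (\ref{eq:rec}) and induction on the tree, all the values $\Phi_v(S)$ are correct. At the root, their sum is (\ref{eq:trace}).

\emph{Work other than refreshing.} In a leaf $v=\{m\}$ we have $\varphi_v(\ell)=m+|B^-_v(\ell)|$. The leaf stores $\sum_{\ell\in S}w_\ell|B_v(\ell)|$ for every strip. Any sum of consecutive weights is a difference of two coefficients, so these numbers are updated, and $\Phi_v$ is obtained, in $O(h^2)$ time.

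A node with $count[v]\le h^2$ contains at most $h^2$ variables, and its trace changes only at their indices. So $\Phi_v$ is obtained from $O(h^2)$ values of the trace. In any other node, we evaluate the trace on at most two strips and spend $\tO(1)$ time on each remaining strip. By Lemma~\ref{lem:point}, all of this takes $\tO(h^2)$ time.

\emph{Refreshing.} The scale $\tau$ is refreshed at most once per $\tau$ updates of the node, so it suffices to bound one refresh by $\tO(\tau h^2)$. By Lemma~\ref{lem:batch}, calculating a whole table takes $\tO(h^2)$ time. This settles the case $\tau=h^2$.

Let $\tau<h^2$. Copying takes $\tO(\tau)$ time per strip. The scale $2\tau$ was last refreshed either just now, in which case nothing is missing, or exactly $\tau$ updates ago. In the latter case, at most $\tau$ strips have been broken since then, and they cost $\tO(\tau h^2)$.

In an unbroken strip, consider a clean segment with an index in $[-\tau,\tau]$. Either it had an index in $[-2\tau,2\tau]$ at the last refresh of $T_{2\tau}(S)$, or its sum was inserted by a later patch. So the missing indices are exactly $Z_S$. Put $z=\sum_S|Z_S|$. Since there are at most $h^2$ strips, the Cauchy--Schwarz inequality gives
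$$
\sum_S h\sqrt{|Z_S|}\ \le\ h\cdot\min\bigl(z,\ h\sqrt z\bigr).
$$
By Lemma~\ref{lem:runs}, $z=O(\tau h)$ if $\tau\le h$, and $z=O(\tau^2)$ otherwise. In both cases the right-hand side is $O(\tau h^2)$. The same lemma gives $\sum_S\st(Z_S)=O(\tau h^2)$. By Lemma~\ref{lem:batch}, all missing sums are calculated in $\tO(\tau h^2)$ time.

\emph{The operations.} Preprocessing consists of sorting the coefficients and making $n$ insertions. Each operation consists of two updates. In the general case we keep one structure per part, together with the total of their values. We substitute $-x$ for $x$ in the parts with negative coefficients, and translate the values of each part into $[0,U)$. An operation then concerns only one part.
\end{proof}

\section{A matching lower bound}

We now show that a short sequence of prunings can make the improved minimum calculate a matrix product. The matrices are encoded in the initial minimums and in the order of the coefficients.

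\begin{lem}
\label{lem:product}
Let $X$ and $Y$ be $N\times N^2$ matrices with entries $0$ and $1$. In $\tO(N^3)$ time we can construct two expressions on $n=\Theta(N^3)$ variables, with positive coefficients and initial minimums of size $O(n)$, that have the following property. For every $z\in\{0,1\}^{N^2}$, all the numbers
$$
\sum_{g=1}^{N^2}X[i,g]\,Y[j,g]\,z_g,\qquad i,j\in[1,N],
$$
can be obtained by $O(N^2)$ raises of minimums, reading the improved minimums after each raise, and $O(N^2)$ further work.
\end{lem}

\begin{proof}
Put $G=N^2$ and $D=2N+4$, and for $j\in[1,N]$ put
$$
\rho_j=2(G-1)+Dj+(j-1).
$$

\emph{Positions.} We give names to consecutive integers, starting from $0$. First come $\rho_N+D$ \emph{waiting} positions, then $2G+DN$ \emph{padding} positions, and then the groups $g=1,\dots,G$. From left to right, group $g$ consists of
$$
l_{g,1},\dots,l_{g,N},\quad u_g,\quad k_{g,0},\dots,k_{g,2N+1},\quad u'_g,\ u''_g,\quad r_{g,N},\dots,r_{g,1},
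$$
with one extra \emph{filler} position between $k_{g,2i-1}$ and $k_{g,2i}$ whenever $X[i,g]=1$. The padding positions and the positions named $l$, $k$ and $r$ are \emph{light}.

\emph{Two orders of the light positions.} Let $\sigma_0$ list the padding positions. We obtain $\sigma_g$ from $\sigma_{g-1}$ in two steps. First, for every $j\in[1,N]$, we insert the pair $(l_{g,j},r_{g,j})$ immediately after the entry that has number $2(G-g)+Dj$ in $\sigma_{g-1}$. Second, we put $k_{g,0},\dots,k_{g,2N+1}$ at the front. All the inserted lists have even lengths and even offsets, so no pair is ever split.

Let $\sigma=\sigma_G$. Let $\sigma'$ be $\sigma$ with the pair $(l_{g,j},r_{g,j})$ reversed whenever $Y[j,g]=1$. With a balanced tree, both lists are built in $\tO(N^3)$ time.

\emph{Variables.} Every light position is the minimum of one variable. Its coefficient is the number of that position in $\sigma$ for the first expression, and in $\sigma'$ for the second. The remaining variables have the coefficient $H=|\sigma|+1$ in both expressions. There is one for each filler position, a \emph{switch} for each $u_g$, and a \emph{probe} for each waiting position, with these positions as their minimums.

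Given $z$, we raise the switch of group $g$ to $u'_g$ whenever $z_g=1$. In each group, two of the positions $u_g,u'_g,u''_g$ are now the minimum of no variable, and we call them \emph{holes}. We then raise the probes, one at a time, to the first padding position. We do the same in both expressions.

\emph{The effect of a probe.} For $\theta\in[1,H]$, let $F_\theta$ consist of the holes, the integers beyond the last group, and the first $\theta-1$ entries of $\sigma$. Write $F_\theta[q]$ for its $q$th smallest element. By Lemma~\ref{lem:levels}, the improved minimum is the sum over $\theta$ of all values occupied by the variables with coefficients at least $\theta$. Let us place the raised probes last. The other variables have distinct minimums and occupy them, and then $q$ raised probes occupy $F_\theta[1],\dots,F_\theta[q]$.

Define $F'_\theta$ in the same way from $\sigma'$. When the $q$th probe is raised, the increase of the second improved minimum minus the increase of the first is
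$$
\Delta(q)=\sum_{\theta=1}^H\bigl(F'_\theta[q]-F_\theta[q]\bigr).
$$

The sets $F_\theta$ and $F'_\theta$ differ only if entry $\theta-1$ of $\sigma$ is a position $l_{g,j}$ with $Y[j,g]=1$. In that case $F'_\theta$ is $F_\theta$ with $l_{g,j}$ replaced by $r_{g,j}$. The elements of either set below $l_{g,j}$ are $2(G-g)+Dj$ entries of $\sigma_{g-1}$, the $2(g-1)$ holes of the earlier groups, and $l_{g,1},\dots,l_{g,j-1}$. Their number is $\rho_j$, \emph{independently of $g$}.

The elements strictly between $l_{g,j}$ and $r_{g,j}$ are the positions $k_{g,0},\dots,k_{g,2N+1}$ and the two holes of group $g$. Call them $\kappa_1<\dots<\kappa_D$. Then
$$
F_\theta[\rho_j+d+1]=\kappa_d=F'_\theta[\rho_j+d],\qquad d\in[1,D],
$$
and $F_\theta[q]=F'_\theta[q]$ for $q$ outside $[\rho_j+1,\rho_j+D+1]$. These intervals are disjoint for different $j$, since $\rho_{j+1}-\rho_j=D+1$.

At $q=\rho_j+2i+2$, this value of $\theta$ contributes $\kappa_{2i+2}-\kappa_{2i+1}$. If $z_g=1$, then $\kappa_1=u_g$, and the contribution is $k_{g,2i}-k_{g,2i-1}=1+X[i,g]$. If $z_g=0$, then $\kappa_1=k_{g,0}$, and the contribution is $k_{g,2i+1}-k_{g,2i}=1$. Therefore
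$$
\Delta(\rho_j+2i+2)=\sum_{g}Y[j,g]\,\bigl(1+X[i,g]\,z_g\bigr).
$$
It remains to subtract the row sums of $Y$, which are calculated in advance.
\end{proof}

The passage from Lemma~\ref{lem:product} to cliques follows the scheme of Jin and Xu (\cite{jinxu}).

\begin{thm}
\label{thm:lower}
Assume the combinatorial $4$-clique hypothesis, and let $\varepsilon>0$. The following statements hold for expressions with $n$ variables, positive coefficients of size $O(n)$ and polynomially bounded minimums.
\begin{enumerate}
\item No combinatorial data structure with polynomial preprocessing time decides whether $\ms(e)\le c$ after every change of a minimum in $O(n^{2/3-\varepsilon})$ amortized time. This holds even if $c$ is fixed during preprocessing, and each change either raises a minimum or undoes the latest raise still in force.
\item No combinatorial algorithm reports $\ms(e)$ after each of $O(n)$ raises in $O(n^{5/3-\varepsilon})$ total time, even if all raises are known in advance.
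\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $\varepsilon<1/2$. Let a graph with $M$ vertices be given. For a parameter $N\le\sqrt M$, we divide its vertices into small blocks of size $N$, and separately into large blocks of size $N^2$, adding isolated vertices if necessary.

Consider two small blocks and one large block. Let $X$ and $Y$ be the adjacency matrices between the respective small blocks and the large one. For a vertex $d$, let $z$ indicate its neighbours in the large block. Lemma~\ref{lem:product} gives, for all vertices $i$ and $j$ of the two small blocks, the number of common neighbours of $i$, $j$ and $d$ in the large block. Call this calculation a \emph{round}. The graph has a $4$-clique exactly if, in some round for some triple of blocks, this number is positive for a triangle $i,j,d$. There are $O(M^3/N^4)$ triples of blocks, with $M$ rounds each.

(1) Suppose that such a structure exists, with preprocessing time $O(n^\beta)$, where $\beta\ge2$. To read the improved minimum, we add a variable with coefficient $1$ whose minimum lies beyond all values that the other variables ever occupy. This variable simply adds its own minimum to $\ms(e)$. We choose a polynomially bounded $c$ that exceeds every improved minimum occurring in a round. A binary search for the largest raise of the extra variable that keeps $\ms(e)\le c$ then finds $\ms(e)$. It uses $O(\log n)$ raises, each undone immediately.

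For each triple of blocks we preprocess the two expressions once, and after each round we undo its raises in reverse order. With $N=\lfloor M^{1/(3\beta)}\rfloor$, the total time is
$$
\tO\Bigl(\frac{M^3}{N^4}\bigl(N^{3\beta}+M\cdot N^2\cdot N^{2-3\varepsilon}\bigr)\Bigr)=\tO\bigl(M^{4-\varepsilon/\beta}\bigr).
$$

(2) We perform $N$ rounds in one sequence of raises, by giving each round its own switches and probes. They start at distinct waiting positions. At the beginning of its round, each switch is raised to $u_g$ or to $u'_g$, according to $z_g$. After the round, its switches and probes are raised to distinct positions beyond all values that a probe can occupy during a round. The variables that are waiting or finished do not affect $\Delta(q)$.

There are still $\Theta(N^3)$ variables, and there are $O(N^3)$ raises. We need $O(M^4/N^5)$ such sequences. With $N=\lfloor\sqrt M\rfloor$, the supposed algorithm handles all of them in $O(M^{4-3\varepsilon/2})$ time.

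Both reductions use only search trees and elementary arithmetic. So in either case we obtain a combinatorial algorithm that contradicts the hypothesis.
\end{proof}

Theorem~\ref{thm:upper} attains both exponents: $2/3$ for one change, and $5/3$ for a branch with $O(n)$ prunings, including the preprocessing.

\section{Related work}

The improved minimum, the bounds (\ref{eq:bound}) and the partitioning in the general case are due to Bankovi\'c (\cite{bankovic}). The quantity (\ref{eq:trace}) is what he calls the \emph{correction} of a variable, and his algorithm calculates all $n$ corrections of one state in $O(n\log n)$ time. Beldiceanu et al.\ (\cite{beldiceanu}) enforce bound consistency in $O(n\log n)$ time when all coefficients are $1$. R\'egin (\cite{regin}) enforces hyper-arc consistency for general costs using flows. Both algorithms respect the maximums as well as the minimums, so they solve a different problem from ours. Incremental propagation of long linear constraints without the \alldiff{} is studied by Harvey and Schimpf (\cite{harvey}).

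Changing a minimum amounts to moving one insertion in the history of the heap used in \cite{bankovic}. Retroactive priority queues (\cite{dil}) support such changes, and Demaine et al.\ (\cite{dklsy}) answer queries about any single moment of the history in polylogarithmic time. Lemma~\ref{lem:point} is in the same spirit, and we do not regard it as new. These structures do not provide a weighted sum over the whole history, and Theorem~\ref{thm:lower} gives a reason for this. The way in which an inserted variable displaces a chain of others also appears in the ordered hash tables of Amble and Knuth (\cite{amble}).

The closest dynamic result that we know is by Domani\c c, Lam and Plaxton (\cite{dlp}). They maintain an optimal matching with linear edge weights under vertex insertions, in $\tO(\sqrt n)$ time per insertion. Their bipartite graph is complete, so it has nothing corresponding to individual minimums. Tabulating the shifts of an inner product by convolution is a standard technique, and the bands and cells of Lemma~\ref{lem:batch} resemble the partition of Overmars and Yap (\cite{oy}). What our problem requires in addition is the repair of tables whose contours are cut and rejoined by updates, and the analysis of this repair in Lemma~\ref{lem:runs}.

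Jin and Xu (\cite{jinxu}) derive lower bounds with exponent $2/3$ from $4$-cliques for dynamic range mode and other problems. The idea of reading a matrix product from a distribution of ranks was suggested to us by the work of Barbay, P\'erez-Lantero and Rojas-Ledesma (\cite{barbay}) on the depth distribution of boxes. Lemma~\ref{lem:product} realizes such a product using only an order of the coefficients and raises of minimums.

\section{Conclusions}

For fixed coefficients and polynomially bounded numbers, we have shown that the improved minimum, and any single bound derived from it, can be maintained in $\tO(n^{2/3})$ amortized time. Under the combinatorial $4$-clique hypothesis, this exponent cannot be lowered without fast matrix multiplication. In this sense, taking the \alldiff{} into account raises the cost of an incremental consistency check from a constant to $n^{2/3\pm o(1)}$, although it adds only a logarithmic factor to a check made from scratch.

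Two questions remain open. The first is whether fast matrix multiplication gives a smaller exponent. The second is whether one can also find, in sublinear time per change, a variable whose current maximum violates (\ref{eq:bound}).

\end{document}
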